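\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\SPoA}{\mathit{SPoA}}
\newcommand{\PoA}{\mathit{PoA}}

\begin{document}
\title{Scheduling Games with Favorite Machines:\\
The Strong Price of Anarchy Beyond Two Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scheduling game with \emph{favorite machines}, every job selects a machine, pays the load of that machine, and runs $s$ times slower outside its favorites. Chen, Penna and Xu determined the \emph{strong price of anarchy} of this game on two machines, and asked what happens with more machines and with more favorites per job.

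For one favorite per job, we find the \emph{exact} value for every number $m\ge2$ of machines when $s\ge3$, and for every $m\ge6$ when $s\ge2$. In this range it equals $(1+\frac1s)(\frac{s}{s-1})^{m-2}$ until that expression reaches $s$, and after two further pieces it settles at $s+1$. The supremum over all $s>1$ is $(1+o(1))\,m/\ln m$. For at least $k$ favorites per job, we show that the strong price of anarchy is $\Theta\big(\min\{s,\sqrt{\min\{m/k,s\}}\;e^{m/(ks)}\}\big)$, uniformly in $m\ge k\ge1$ and $s>1$.
\end{abstract}

\section{Introduction}
A schedule assigns jobs to $m$ machines, and its \emph{makespan} is the largest total processing time, or \emph{load}, on a machine. In a scheduling \emph{game} the jobs make the assignment themselves, each of them looking for a machine of small load. Two standard measures describe how much is lost in this way:
\begin{itemize}
\item \emph{Price of Anarchy (PoA) \cite{KP}.} This is the largest ratio of makespan to optimum among Nash equilibria (NE), where no job gains by moving alone.
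\item \emph{Strong Price of Anarchy (SPoA) \cite{AFM}.} This is the same ratio among strong equilibria (SE), where no coalition has a move from which all its members gain.
\end{itemize}

Chen, Penna and Xu \cite{CPX} studied both measures when each job has a \emph{favorite} machine and is slowed down by a common factor $s$ elsewhere. Their main theorem gives the $\SPoA$ on two machines for every $s$. It is at most $1+1/s$, with equality for $s\ge s_7\approx2.247$. A third machine already makes a considerable difference.

\begin{example}[bad strong equilibrium for three machines]\label{ex:three}
Let $s=3$, and take these processing times:
\[
\begin{array}{c|c|c|c|c}\hline
&\text{job 1}&\text{job 2}&\text{job 3}&\text{job 4}\\\hline
\text{machine 1}&\boxed{3}&\boxed{5}&4&18\\
\text{machine 2}&9&15&\boxed{12}&6\\
\text{machine 3}&9&15&12&\boxed{18}\\\hline
\end{array}
\]
In the boxed allocation, jobs 1 and 2 pay $8$ and would pay more even alone on another machine. Since they stay, job 3 cannot gain, and since job 3 stays, neither can job 4. So this is a SE of makespan $18$. Putting jobs 2 and 3 on machine 1, job 4 on machine 2 and job 1 on machine 3 gives makespan $9$. The ratio is $2$, against a worst case of $4/3$ on two machines.
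\end{example}

The open questions of \cite{CPX} ask for the dependence on $s$ with more machines, and whether the bounds improve when each job has at least $k$ favorites. We address both questions for the $\SPoA$.

\subsection{Our contribution}
Write $\SPoA(m,s)$ for the strong price of anarchy with exactly one favorite per job, and $\SPoA_k(m,s)$ for the one with at least $k$ favorites per job. Throughout, $s>1$ and
\[
\rho=\frac{s}{s-1}.
\]
Our first result extends the bound $1+1/s$ to any number of machines.

\begin{theorem}\label{thm:general}
For all $m\ge2$ and $s>1$, we have $\SPoA(m,s)\le\left(1+\frac1s\right)\min\{\rho^{m-2},s\}$.
\end{theorem}

A closer study of the equilibria whose ratio exceeds $s$ gives the \emph{exact} value.

\begin{theorem}\label{thm:exact}
Suppose that $s\ge3$ and $m\ge2$, or that $s\ge2$ and $m\ge6$. With $\lambda=\rho^{m-2}$,
\[
\SPoA(m,s)=\begin{cases}
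\left(1+\frac1s\right)\lambda\,, & \lambda\le\frac{s^2}{s+1}\\[3pt]
s\,, & \frac{s^2}{s+1}\le\lambda\le s+\frac1s\\[3pt]
\frac{s(s-1)\lambda+1}{s^2-s+1}\,, & s+\frac1s\le\lambda\le\frac{s^2}{s-1}\\[3pt]
s+1\,, & \frac{s^2}{s-1}\le\lambda\,.
\end{cases}
\]
\end{theorem}

For instance, when $s=3$ the values for $m=2,3,4,5$ are $\frac43,\,2,\,3,\,\frac{85}{28}$, and the value is $4$ for all $m\ge6$. On two machines the worst choice of $s$ gives the golden ratio \cite{CPX}. The counterpart for many machines is as follows.

\begin{corollary}\label{cor:worst}
$\sup_{s>1}\SPoA(m,s)=(1+o(1))\,m/\ln m$ as $m\to\infty$.
\end{corollary}

Finally, we determine the order of magnitude for any number of favorites.

\begin{theorem}\label{thm:k}
Let $m\ge k\ge1$, $s>1$ and $\mu=m/k$. Then, with absolute constants,
\[
\SPoA_k(m,s)=\Theta\left(\min\left\{s,\ \sqrt{\min\{\mu,s\}}\;e^{\mu/s}\right\}\right).
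\]
For $k\ge2$ the same holds if every job has exactly $k$ favorites.
\end{theorem}

Up to constants, guaranteeing $k$ favorites therefore has the effect of dividing $m$ by $k$. On the other hand, a second favorite can do harm. For fixed $m$ and $s\to\infty$, the $\SPoA$ tends to $1$ with exactly one favorite per job, but it is $\Theta(\sqrt m)$ with exactly two.

\subsection{Related work}
We consider pure equilibria only. The closest known results are the following.
\begin{itemize}
\item \emph{Favorite machines.} The exact $\PoA$ and $\SPoA$ for $m=2$ are in \cite{CPX}; see also \cite{CX20}, which goes on to other local policies. The model with arbitrary processing times outside the favorites comes from online scheduling \cite{online}. Chen and Xu \cite{CX19} give tight $\SPoA$ bounds for that general model and for a special case of it, generalizing the bounds for unrelated and identical machines.\footnote{Our description of \cite{CX19} follows its abstract. No result of that paper is used here.} With one guaranteed favorite, the general model is that of unrelated machines.
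\item \emph{Unrelated machines.} The $\SPoA$ is exactly $m$ \cite{AFM,FKLO}. The $\PoA$ is unbounded, and its dependence on the ratio between processing times is studied in \cite{AART}, together with restricted assignment.
\item \emph{Related machines.} Here $\PoA=\Theta(\frac{\log m}{\log\log m})$ \cite{CV} and $\SPoA=\Theta(\frac{\log m}{(\log\log m)^2})$ \cite{FKLO}. Epstein \cite{Epstein} treats two machines for every speed ratio, and Epstein and van Stee \cite{EvS} treat a bounded number of speeds.
\item \emph{Identical machines.} Both measures equal $\frac{2m}{m+1}$; see \cite{AFM}.
\end{itemize}

Several ingredients of our proofs come from these works. Comparing consecutive loads through a coalition on the heavier machines, and lower bounds built from a chain of misplaced jobs, go back to \cite{AFM,FKLO}. Good and bad jobs and the use of swaps are as in \cite{CPX}, and our instance LB1 attaches a chain to their instance LB8. Counting machines by load level and arranging unit jobs in layers are familiar from \cite{CV,AART}. Replacing machines by groups of $k$ machines is a device of \cite{online}.

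\section{Preliminaries}

\subsection{Model and basic definitions}
Job $j$ has a \emph{size} $w_j>0$ and a nonempty set $F_j$ of favorite machines. Its time on machine $i$ is $p_{ij}=w_j$ if $i\in F_j$, and $p_{ij}=sw_j$ otherwise. In a given allocation, $\ell_i$ denotes the load of machine $i$, which is also the cost of each job on $i$. A job is \emph{good} if it is on one of its favorites, and \emph{bad} otherwise. A machine is \emph{solo} if it carries exactly one job and that job is bad. For a set $Y$ of jobs on one machine, $p(Y)$ is their contribution to its load. On any machine they need time at most $s\,p(Y)$, and at most $p(Y)$ if they are all bad.

A \emph{deviation} moves a nonempty set of jobs. It is \emph{improving} if the cost of every job that moves strictly decreases. A SE is an allocation with no improving deviation. The $\SPoA$ is the supremum, over instances and their SE, of the makespan divided by the optimal makespan $opt$.

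\subsection{Conditions for SE}
In all upper bounds we fix a SE and an optimal allocation, scale so that $opt=1$, and number the machines so that the SE loads satisfy $\ell_1\le\dots\le\ell_m$. The \emph{host} of a job is its machine in the optimum. The words ``on'', ``good'' and ``bad'' always refer to the SE.
\begin{enumerate}
\item[(C1)] Every size is at most $1$, and a job of size greater than $1/s$ is hosted by a favorite.
\item[(C2)] $\ell_1\le1$, since otherwise switching to the optimum is improving.
\item[(C3)] A job $j$ on machine $i$ does not gain by moving alone. Hence $\ell_i\le\ell_1+sw_j$, and $\ell_i\le\ell_f+w_j$ for all $f\in F_j$. In particular, $w_j\ge(\ell_i-1)/s$.
\item[(C4)] If $j$ is a bad job on $i$, then $w_j\le\ell_i/s$. So (C3) gives $\ell_i\le\rho\ell_f$ for all $f\in F_j$.
\end{enumerate}
The first three conditions imply
\begin{equation}\label{eq:cap}
\ell_m\le s+1.
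\end{equation}

\begin{remark}\label{rem:poa}
In any allocation the total load is at most $sm$, so $\ell_1\le s$. Since (C3) holds in every NE, it follows that $\PoA\le2s$.
\end{remark}

\subsection{First step of the analysis (consecutive loads)}
From here to the end of Section~\ref{sec:one}, every job has exactly one favorite.

\begin{lemma}\label{lem:gap}
Let $1\le i<m$. If some job on a machine of $\{i+1,\dots,m\}$ has its favorite in $\{1,\dots,i\}$, then $\ell_{i+1}\le\rho\ell_i$. Otherwise $\ell_{i+1}\le1+i/s$. Consequently, $\ell_i\le\rho^{i-1}$ for all $1\le i\le m$.
\end{lemma}
\begin{proof}
The first assertion follows from (C4). In the other case, send each job on $T=\{i+1,\dots,m\}$ to its host if the host is in $T$, and to its favorite if not. The jobs of the second kind are hosted by non-favorite machines among $1,\dots,i$, so their total size is at most $i/s$. All jobs remain in $T$, and the new loads in $T$ are at most $1+i/s$. This would be improving if $\ell_{i+1}>1+i/s$. The last assertion follows by induction from (C2) and $1+i/s\le\rho^i$.
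\end{proof}

\section{Strong Price of Anarchy with One Favorite}\label{sec:one}
We begin with the general bound. The idea is that a SE violating it makes every step of Lemma~\ref{lem:gap} almost tight. This forces a chain of jobs as in Example~\ref{ex:three}, and the chain leaves the optimum too little room for the jobs on machine 1.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $s<2$ and $m\ge3$, then $\rho^{m-2}>s$ and the claim is \eqref{eq:cap}. If $s<2$ and $m=2$, it is the bound $\SPoA(2,s)\le1+1/s$ of \cite[Theorem~1]{CPX}. So let $s\ge2$, put $u_i=(1+1/s)\rho^{i-2}$, and suppose that $\ell_m>u_m$.

\medskip\noindent\emph{The chain.}
We have $u_{i+1}\ge(1+1/s)^i\ge1+i/s$. By downward induction, the first case of Lemma~\ref{lem:gap} therefore applies to every $i<m$, and $\ell_i>u_i$ for every $i$. If a job on machine $t$ has favorite $f<t$, then $\rho^{t-2}<\ell_t\le\rho\ell_f\le\rho^f$, so $f=t-1$. Hence each machine $t\ge2$ carries a job $j_t$ with favorite $t-1$. Let $v_t$ be its size, and let $r_t=\ell_t-sv_t$ be the remaining load of machine $t$. By (C3),
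\begin{equation}\label{eq:vt}
v_t\ge\ell_t-\ell_{t-1}>u_t-\rho^{t-2}\ge1/s,
\end{equation}
so $j_t$ is hosted by $t-1$.

All the jobs of machine $t$ together need time at most $v_t+sr_t$ on machine $t-1$. Moreover,
\begin{equation}\label{eq:shift}
\begin{split}
\ell_t-(v_t+sr_t)&=(s^2-1)v_t-(s-1)\ell_t\ \ge\ (s-1)\big(s\ell_t-(s+1)\ell_{t-1}\big)\\
&>(s^2-1)(\rho^{t-2}-\ell_{t-1})\ \ge\ 0.
\end{split}
\end{equation}
From $\ell_2\le1+v_2=1+(\ell_2-r_2)/s$ we get $\rho-\ell_2\ge r_2/(s-1)$. So when $m\ge3$, the case $t=3$ of \eqref{eq:shift} also gives
\begin{equation}\label{eq:shift3}
r_2+v_3+sr_3<\ell_3.
\end{equation}

\medskip\noindent\emph{Swaps with $j_2$.}
Let $\delta=\ell_1+v_2-\ell_2\ge0$. Since $\ell_2>1+1/s$ and $\ell_1\le1$,
\[
s\delta+r_2=s\ell_1-(s-1)\ell_2<s(\ell_1-1)+1/s\le\ell_1-1+1/s.
\]
In particular, $s\delta<1/s\le1-1/s$. Let $Y$ be a set of jobs on machine 1 with $p(Y)>\delta$. Swapping $Y$ with $j_2$ benefits $j_2$, so it cannot benefit the jobs of $Y$. Their time on machine 2 is thus at least $\ell_1-r_2$, and we obtain
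\begin{equation}\label{eq:swap1}
p(Y)>\delta\quad\Longrightarrow\quad Y\text{ needs time more than }s\delta+1-1/s\text{ on machine 2}.
\end{equation}

\medskip\noindent\emph{The jobs on machine 1.}
Call such a job \emph{large} if its time on machine 1 exceeds $\delta$, and \emph{small} otherwise.
\begin{enumerate}
\item \emph{The small jobs have total load at most $\delta$.} Otherwise some set $Y$ of them has $\delta<p(Y)\le2\delta$. It needs time at most $2s\delta\le s\delta+1-1/s$ on machine 2, contrary to \eqref{eq:swap1}.
\item \emph{Every large job is good.} Suppose that a large job $z$ has favorite $t\ge2$. If $t=2$, its time on machine 2 is at most $1/s$, contrary to \eqref{eq:swap1}. If $t\ge3$, move $j_2$ to machine 1, move all jobs of machine $i$ to machine $i-1$ for $3\le i\le t$, and move $z$ to machine $t$. Job $z$ gains because it is alone on its favorite. Job $j_2$ gains because $z$ is large. The other moving jobs gain by \eqref{eq:shift} and \eqref{eq:shift3}. This is impossible in a SE.
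\item \emph{Every large job is hosted by machine $1$ or machine $m$.} A host $t$ with $1<t<m$ also hosts $j_{t+1}$. By \eqref{eq:vt}, the non-favorite time of the large job would then be less than $1-1/s$, contrary to \eqref{eq:swap1}.
\end{enumerate}
The large jobs hosted by $m$ have favorite 1, so their total size is at most $1/s$. The load of machine 1 in the optimum is therefore at least
\[
(\ell_1-\delta-1/s)+v_2=\ell_2-1/s>1,
\]
a contradiction.
\end{proof}

\subsection{Notation for the refined upper bound}\label{sec:notation}
To obtain Theorem~\ref{thm:exact} we must also rule out a SE with
\begin{equation}\label{eq:A}
s\ge3\quad\text{and}\quad\ell_m>\max\{s,V\},\qquad\text{where }V=\frac{s^2\rho^{m-3}+1}{s^2-s+1}.
\end{equation}
A load above $s$ cannot come from a single job, and this determines the contents of machine $m$.

\begin{lemma}\label{lem:top}
If \eqref{eq:A} holds, then $m\ge3$, and machine $m$ carries exactly one good job and one bad job, both of size greater than $1-1/s$. The favorite of the bad job is a solo machine of load greater than $\rho^{m-3}$.
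\end{lemma}

Assume \eqref{eq:A}. Let $g$ be the size of the good job on $c_0=m$, and let $y_0$ be the bad job there. We follow favorites starting from $y_0$. That is, $c_{i+1}$ is the favorite of $y_i$, and if $c_{i+1}$ is solo, then $y_{i+1}$ is its job. From now on $v_i$ denotes the size of $y_i$.

Let $h\le m-2$ be the largest integer such that $c_1,\dots,c_h$ are solo and $\ell_{c_1}>\dots>\ell_{c_h}$. By Lemma~\ref{lem:top}, $h\ge1$ and the machines $c_0,\dots,c_h$ are distinct. Put
\[
a=c_h,\qquad b=c_{h+1},\qquad \nu=m-2-h\ge0.
\]
By Lemma~\ref{lem:top} and (C4),
\begin{equation}\label{eq:chain}
sv_i=\ell_{c_i}>\rho^{m-2-i}\ge1\quad(1\le i\le h),\qquad\text{and in particular }\ell_a>\rho^\nu.
\end{equation}
Thus $c_0$ hosts its good job, and $c_{i+1}$ hosts $y_i$ for $0\le i\le h$. Define the \emph{room} of $c_i$ to be $1-g$ for $i=0$, and $1-v_{i-1}$ for $1\le i\le h$. It bounds the total time of the other jobs hosted by $c_i$. Lemma~\ref{lem:top} and \eqref{eq:chain} give
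\begin{equation}\label{eq:room}
\text{room of }c_i<\begin{cases}
1/s&\text{for }i=0,1,\\
1-\rho^2/s&\text{for }2\le i<h,\\
1-1/s&\text{for all }0\le i\le h.
\end{cases}
\end{equation}

\subsection{The proof of the exact bound}
The upper bound is split according to the type of the last machine $b$.

\begin{lemma}\label{lem:new}
If \eqref{eq:A} holds, then $b\notin\{c_0,\dots,c_h\}$ and $\ell_b<\ell_a$.
\end{lemma}
\begin{lemma}\label{lem:solo}
There is no SE satisfying \eqref{eq:A} in which $b$ is solo.
\end{lemma}
\begin{lemma}\label{lem:nonsolo}
There is no SE satisfying \eqref{eq:A} in which $b$ is not solo.
\end{lemma}
Two families of instances give the matching lower bounds.
\begin{lemma}\label{lem:LB1}
If $s\ge3$ and $m\ge2$, then $\SPoA(m,s)\ge\min\{(1+1/s)\rho^{m-2},s\}$.
\end{lemma}
\begin{lemma}\label{lem:LB2}
If $(m,s)$ is in the range of Theorem~\ref{thm:exact} and $V\ge s$, then $\SPoA(m,s)\ge\min\{V,s+1\}$.
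\end{lemma}
Lemmas~\ref{lem:top}--\ref{lem:LB2} are proved in Appendices~\ref{app:UB} and~\ref{app:LB}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have $V=\frac{s(s-1)\lambda+1}{s^2-s+1}$. This expression increases with $\lambda$, equals $s$ at $\lambda=s+1/s$, and equals $s+1$ at $\lambda=s^2/(s-1)$. If $2\le s<3$ and $m\ge6$, then $\rho^3>27/8>s$, so $\lambda>s\rho$ and we are in the last piece. In the first three pieces we may therefore assume $s\ge3$.

Theorem~\ref{thm:general} gives the upper bound in the first and last pieces. Lemmas~\ref{lem:solo} and~\ref{lem:nonsolo} give $\ell_m\le\max\{s,V\}$, which is the upper bound in the two middle pieces. The lower bound is Lemma~\ref{lem:LB1} in the first two pieces and Lemma~\ref{lem:LB2} in the last two.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
We use $e^{1/s}\le\rho\le e^{1/(s-1)}$. For $s=m/\ln m$ and large $m$ we have $\rho^{m-2}\ge m^{1-2/m}\ge s$, so $\SPoA(m,s)\ge s$ by Lemma~\ref{lem:LB1}. Conversely, fix $\varepsilon>0$. For $s\le(1+\varepsilon)m/\ln m$ apply \eqref{eq:cap}. For larger $s$, Lemma~\ref{lem:gap} gives $\ell_m\le e^{m/(s-1)}\le m^{1/(1+\varepsilon)+o(1)}=o(m/\ln m)$.
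\end{proof}

\section{Strong Price of Anarchy with Several Favorites}\label{sec:k}
Now every job has at least $k$ favorites, and $\mu=m/k$. Loads can grow from one machine to another in two ways. A bad job permits a factor $\rho$, as before. A good job hosted by another of its favorites permits an additive step of up to $1$. Accordingly, for $\theta>0$ let
\[
C(\theta)=|\{i:\theta/\rho<\ell_i\le\theta\}|,\qquad D(\theta)=|\{i:\theta-1<\ell_i\le\theta\}|.
\]
The first lemma says that passing a level $\theta$ requires many machines just below it. The second adds this up over all levels, and the third is the lower bound.

\begin{lemma}\label{lem:level}
If $0<\theta<\ell_m-1$, then $C(\theta)+2D(\theta)/\theta\ge k(1-8/\theta)$.
\end{lemma}
\begin{lemma}\label{lem:integral}
If $\Lambda=\ell_m-1>0$, then $\frac s2\ln\big(1+\frac{\Lambda^2}{2s}\big)\le\rho^3\mu+\min\{4\Lambda,9\sqrt s\}$.
\end{lemma}
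\begin{lemma}\label{lem:LBk}
$\SPoA_k(m,s)\ge\frac1{4e^2}\min\big\{s,\sqrt{\min\{\mu,s\}}\,e^{\mu/s}\big\}$. For $k\ge2$, this holds even with exactly $k$ favorites per job.
\end{lemma}
These lemmas are proved in Appendix~\ref{app:k}.

\begin{proof}[Proof of Theorem~\ref{thm:k}]
By Lemma~\ref{lem:LBk} and \eqref{eq:cap}, it remains to show that $\ell_m=O(\sqrt{\min\{\mu,s\}}\,e^{\mu/s})$. This follows from \eqref{eq:cap} if $s<2$ or $\mu\ge s\ln s$, and it is trivial if $\ell_m\le1$.

In the remaining case $\rho^3\le1+14/s$, by the convexity of $(1-x)^{-3}$ on $[0,\frac12]$. The right-hand side in Lemma~\ref{lem:integral} is then at most $\mu+14\ln s+9\sqrt s=\mu+O(s)$. Hence $\Lambda^2=O(s\,e^{2\mu/s})$, which is the claim for $\mu\ge s$. For $\mu<s$, the same estimate shows that $\Lambda^2/(2s)$ is bounded by an absolute constant. The left-hand side in Lemma~\ref{lem:integral} is therefore $\Omega(\Lambda^2)$. So $\Lambda^2=O(\mu+\Lambda)$, and $\mu\ge1$ gives $\Lambda=O(\sqrt\mu)$.
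\end{proof}

\section{Conclusion and open questions}
On two machines, coalitions remove almost all the inefficiency when $s$ is large \cite{CPX}. Theorem~\ref{thm:exact} shows how this advantage disappears as machines are added. With one favorite and $s\to\infty$, the $\SPoA$ tends to $1$ precisely when $m=o(s)$. For $s\ge3$ and $m\ge3+s\ln s$ it equals $s+1$, which is within a factor $2$ of the $\PoA$ by Remark~\ref{rem:poa}.

For one favorite, Theorem~\ref{thm:exact} does not cover $1<s<2$ with $m\ge3$, nor $2\le s<3$ with $m\in\{3,4,5\}$. The value there is less than $4$, and the eight pieces found in \cite{CPX} for $m=2$ suggest that an exact formula is intricate. It would also be interesting to find the leading constant in Theorem~\ref{thm:k}, and the exact $\PoA$ for $m\ge3$.

\begin{thebibliography}{11}
\bibitem{AFM} N.~Andelman, M.~Feldman, and Y.~Mansour. Strong price of anarchy. \emph{Games and Economic Behavior}, 65(2):289--317, 2009.
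\bibitem{AART} B.~Awerbuch, Y.~Azar, Y.~Richter, and D.~Tsur. Tradeoffs in worst-case equilibria. \emph{Theoretical Computer Science}, 361:200--209, 2006.
\bibitem{CPX} C.~Chen, P.~Penna, and Y.~Xu. Selfish jobs with favorite machines: Price of anarchy vs.\ strong price of anarchy. In \emph{Proc.\ of COCOA}, 2017. arXiv:1709.06367.
\bibitem{online} C.~Chen, P.~Penna, and Y.~Xu. Online scheduling of jobs with favorite machines. arXiv:1812.01343, 2018.
\bibitem{CX19} C.~Chen and Y.~Xu. Selfish load balancing for jobs with favorite machines. \emph{Operations Research Letters}, 47(1):7--11, 2019.
\bibitem{CX20} C.~Chen and Y.~Xu. Coordination mechanisms for scheduling selfish jobs with favorite machines. \emph{Journal of Combinatorial Optimization}, 2020.
\bibitem{CV} A.~Czumaj and B.~V\"ocking. Tight bounds for worst-case equilibria. \emph{ACM Transactions on Algorithms}, 3(1):4, 2007.
\bibitem{Epstein} L.~Epstein. Equilibria for two parallel links: the strong price of anarchy versus the price of anarchy. \emph{Acta Informatica}, 47(7):375--389, 2010.
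\bibitem{EvS} L.~Epstein and R.~van Stee. The price of anarchy on uniformly related machines revisited. \emph{Information and Computation}, 212:37--54, 2012.
\bibitem{FKLO} A.~Fiat, H.~Kaplan, M.~Levy, and S.~Olonetsky. Strong price of anarchy for machine load balancing. In \emph{Proc.\ of ICALP}, pages 583--594, 2007.
\bibitem{KP} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. In \emph{Proc.\ of STACS}, pages 404--413, 1999.
\end{thebibliography}

\appendix
\section{Postponed Proofs}

\subsection{Proofs of Lemmas~\ref{lem:top}--\ref{lem:nonsolo}}\label{app:UB}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Since $\ell_2\le\rho<s$, we have $m\ge3$. By (C3), every job on $m$ has size at least $(\ell_m-1)/s>1-1/s\ge2/3$, so it is hosted by its favorite. Hence at most one of these jobs is good. A bad one takes time at least $\ell_m-1>\ell_m/2$, so at most one is bad. A single job takes time at most $s<\ell_m$, so there is one of each kind.

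Let $g$ be the size of the good job, and let $c$ be the favorite of the bad job, whose size is $(\ell_m-g)/s$. By (C3), $g\ge(\ell_m-1)/s$ and $\ell_m>V$,
\[
\ell_c\ge\ell_m-\frac{\ell_m-g}{s}\ge\frac{(s^2-s+1)\ell_m-1}{s^2}>\rho^{m-3}.
\]
Also $\ell_c\ge\ell_m-1>2$, so every job on $c$ has size at least $(\ell_c-1)/s>1/s$. A good job on $c$ would share its host with the bad job on $m$, and their sizes add up to more than $1$. Thus all jobs on $c$ are bad. Each takes time at least $\ell_c-1>\ell_c/2$, so $c$ is solo.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:new}]
Suppose that $b=c_i$ with $i\le h$, and move $y_i,\dots,y_h$ to their favorites. If $i\ge1$, each of them ends up alone on its favorite and gains. If $i=0$, the same is true except for $y_h$, which joins the good job on $c_0$. Both are hosted by $c_0$, so $y_h$ pays $g+v_h\le1<\ell_a$ and gains as well. Hence $b\notin\{c_0,\dots,c_h\}$.

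If $\ell_b\ge\ell_a$, then the $h+2$ machines $c_0,\dots,c_h,b$ have load at least $\ell_a$. Lemma~\ref{lem:gap} gives $\ell_a\le\ell_{m-h-1}\le\rho^\nu$, contrary to \eqref{eq:chain}.
\end{proof}

We record some facts needed in both remaining cases. Exactly $\nu$ machines lie outside $\{c_0,\dots,c_h,b\}$. Put
\[
\delta=\ell_b+v_h-\ell_a=\ell_b-\frac{s-1}{s}\,\ell_a\ge0.
\]
From $\ell_a>\ell_b$ and $\ell_a>1$, respectively,
\begin{equation}\label{eq:delta}
s\delta<\ell_b\qquad\text{and}\qquad\delta+1-1/s<\ell_b.
\end{equation}
Let $X$ be the set of jobs on $b$ that are hosted elsewhere. Since $b$ hosts $y_h$,
\begin{equation}\label{eq:export}
p(X)\ge\ell_b+v_h-1=\delta+\ell_a-1>\delta+\rho^\nu-1\ge\delta+\nu/s.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:solo}]
Suppose that $b$ is solo, with job $z$. Since $\ell_b<\ell_a$, the maximality of $h$ forces $\nu=0$. By \eqref{eq:export}, the host of $z$ is some $c_i$ with $0\le i\le h$. The non-favorite time of $z$ is $\ell_b>1-1/s$, so \eqref{eq:room} shows that $c_i$ is its favorite.

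If $i\ge1$, move $y_i,\dots,y_h,z$ to their favorites. Each is alone there, so the deviation is improving. If $i=0$, the optimum gives $g+\ell_b/s\le1$. Then (C3) yields $\ell_m\le\ell_1+sg\le\ell_b+sg\le s$, contrary to \eqref{eq:A}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nonsolo}]
Suppose that $b$ is not solo. Swapping $y_h$ with a set $Y$ of jobs on $b$ benefits $y_h$ whenever $p(Y)>\delta$. As $a$ is solo, this gives
\begin{equation}\label{eq:swap2}
Y\text{ needs time less than }\ell_b\text{ on }a\quad\Longrightarrow\quad p(Y)\le\delta.
\end{equation}

\medskip\noindent\emph{Bad jobs.}
Let $B$ be the set of bad jobs on $b$. Since $b$ is not solo, each of them takes time less than $\ell_b$ on $b$, and hence on $a$. By \eqref{eq:swap2}, each takes time at most $\delta$ on $b$. If $p(B)>\delta$, then some $Y\subseteq B$ has $\delta<p(Y)\le2\delta<\ell_b$, contrary to \eqref{eq:swap2}. So $p(B)\le\delta$. Together with \eqref{eq:delta} and \eqref{eq:swap2}, this shows that every set $Y$ of good jobs on $b$ satisfies
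\begin{equation}\label{eq:good}
s\,p(Y)\le1-1/s\quad\Longrightarrow\quad p(B\cup Y)\le\delta.
\end{equation}

\medskip\noindent\emph{Good jobs.}
For $0\le i\le h$, let $G_i$ be the set of good jobs on $b$ hosted by $c_i$, and let $G=\bigcup_iG_i$. Note that $s\,p(G_i)$ is at most the room of $c_i$. The good jobs of $X$ outside $G$ are hosted by $\nu$ non-favorite machines, so their total size is at most $\nu/s$. By \eqref{eq:export},
\[
p(B\cup G)>\delta.
\]
If $h=1$, then $s\,p(G)<2/s\le1-1/s$ by \eqref{eq:room}, contrary to \eqref{eq:good}. Hence $h\ge2$.

By \eqref{eq:room} and \eqref{eq:good} we have $p(B\cup G_h)\le\delta$. Start from $B\cup G_h$ and add the other jobs of $G$ one at a time. We reach a set $Z$ and a further job $z\in G_i$, with $i<h$, such that
\[
p(Z)\le\delta<p(Z\cup\{z\}).
\]
Let $q=sw_z$, the time of $z$ on every machine other than $b$. Then $q$ is at most the room of $c_i$. Applying \eqref{eq:good} to $\{z\}$ gives $q\le s\delta$.

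\medskip\noindent\emph{Two deviations.}
First, \eqref{eq:swap2} applied to $Z\cup\{z\}$ gives $s\delta+q\ge\ell_b$. Second, consider moving $y_h$ to $b$, both $y_{h-1}$ and $z$ to $a$, and $Z$ to the vacated machine $c_{h-1}$. Job $y_h$ gains, and the jobs of $Z$ pay at most $s\delta<\ell_b$. The new load of $a$ is $q+v_{h-1}$. If it were less than $\ell_b$, then $z$ and $y_{h-1}$ would gain too, as $\ell_b<\ell_{c_{h-1}}$. Hence $q+v_{h-1}\ge\ell_b$, where $v_{h-1}\le\ell_a/(s-1)$ by (C4).

After substituting $\ell_b=\delta+\frac{s-1}{s}\ell_a$, these two inequalities give
\begin{align}
q+(s-1)\delta&\ge\frac{s-1}{s}\,\ell_a,\label{eq:i}\\
q-\delta&\ge\Big(\frac{s-1}{s}-\frac1{s-1}\Big)\ell_a.\label{eq:ii}
\end{align}
Adding \eqref{eq:i} and $s-1$ times \eqref{eq:ii} yields $sq\ge(s-2)\ell_a>1$. By \eqref{eq:room}, this excludes $i=0$ and $i=1$. Using $\delta\ge q/s$ in \eqref{eq:ii} yields $q\ge(1-\rho^2/s)\ell_a\ge1-\rho^2/s$, because $\rho^2\le9/4<s$. By \eqref{eq:room}, this excludes $2\le i<h$. No value of $i$ remains.
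\end{proof}

\subsection{Proofs of the lower bounds (Lemmas~\ref{lem:LB1} and~\ref{lem:LB2})}\label{app:LB}
The argument of Example~\ref{ex:three} takes the following general form, for any sets of favorites.

\begin{lemma}\label{lem:rigid}
Consider an allocation and an ordering of the machines. Suppose that, for every job $j$ on a machine $i$ and every $i'\ne i$, either $p_{i'j}\ge\ell_i$, or $i'$ precedes $i$ and $\ell_{i'}+p_{i'j}\ge\ell_i$. Then the allocation is a SE.
\end{lemma}
\begin{proof}
In a deviation, take the first machine $i$ that loses a job, and a job leaving it. The earlier machines keep all their jobs, so the new cost of this job is at least $\ell_i$.
\end{proof}

The job of a solo machine $i$ meets this condition whenever each of its favorites $f$ precedes $i$ and satisfies $\ell_i\le\rho\ell_f$.

\begin{proof}[Proof of Lemma~\ref{lem:LB1}]
Instance \textbf{LB1} is as follows.
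\begin{itemize}
\item Machine 1 carries two good jobs, of sizes $1/s$ and $1-1/s-1/s^2$. Thus $\ell_1=1-1/s^2$.
\item Each machine $i\ge2$ is solo, with load $\ell_i=\min\{(1+1/s)\rho^{i-2},s\}$. Its job has size $\ell_i/s$ and favorite $i-1$.
\end{itemize}
Each job on machine 1 needs time at least $1$ elsewhere, and $\ell_i\le\rho\ell_{i-1}$ for $i\ge2$. By Lemma~\ref{lem:rigid}, this is a SE.

Now put the job of size $1/s$ from machine 1 on machine $m$, and every other job on its favorite. Machines 1 and $m$ get load exactly $1$, and every other machine $i$ gets $\ell_{i+1}/s\le1$. Hence $opt\le1$, and the ratio is at least $\ell_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LB2}]
The hypotheses imply $m\ge5$, because $V\ge s$ means $\rho^{m-2}\ge s+1/s$, while $\rho^2<s$ for $s\ge3$. Put $L=\min\{V,s+1\}\ge s$. Instance \textbf{LB2} is as follows.
\begin{itemize}
\item Machine 1 carries a good job of size $1-1/s$, and a bad job $z$ of size $1/s^2$ with favorite 2. Thus $\ell_1=1$.
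\item Each machine $i$ with $2\le i\le m-1$ is solo, and its job has favorite $i-1$. The loads are $\ell_2=1$, $\ell_3=\min\{\rho,s-1/s\}$, and $\ell_i=\min\{\rho\ell_{i-1},s\}$ for $4\le i\le m-1$.
\item Machine $m$ carries a good job of size $g=(L-1)/s$, and a bad job of size $w=(L-g)/s$ with favorite $m-1$. Thus $\ell_m=L$.
\end{itemize}
We have $\ell_{m-1}=\min\{\rho^{m-3},s\}$. For $s\ge3$ this holds because $\ell_3=\rho$. For $2\le s<3$ and $m\ge6$, both sides equal $s$, because $\ell_3\ge3/2$ and $\rho>3/2$. It follows that $L=(s^2\ell_{m-1}+1)/(s^2-s+1)$. Moreover $1-1/s\le g\le1$ and $w=((s-1)L+1)/s^2\le1$, and
\begin{equation}\label{eq:LB2}
\ell_{m-1}+w=L,\qquad1+sg=L,\qquad1+sw\ge L.
\end{equation}
If every job is put on its favorite, then machine 1 gets load $1$, machine 2 gets $1/s^2+\ell_3/s\le1$, and every other machine gets one job of size at most $1$. Hence $opt\le1$.

Suppose there is an improving deviation. The good job on machine 1 stays, since it needs time $s-1\ge1$ elsewhere. The job on machine 2 would then pay at least $1$ on any other machine, so it stays. By induction and $\ell_i\le\rho\ell_{i-1}$, the jobs on machines $3,\dots,m-1$ stay as well. Machines $2,\dots,m-1$ thus keep loads of at least $1$. By \eqref{eq:LB2}, neither job on machine $m$ gains by moving to one of them, and neither does $z$.

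If $z$ stays, the same is true of machine 1, and no job moves. So $z$ moves to machine $m$, where it takes time $1/s$ and must pay less than $1$. As $g\ge1-1/s$ and $sw\ge s-1\ge1$, both jobs of machine $m$ must leave. Both must go to machine 1, where they take time $sg+sw\ge L$, so they do not gain. The allocation is therefore a SE.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:level}--\ref{lem:LBk}}\label{app:k}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
We may assume $\theta>8$. Let $T$ be the set of machines of load greater than $\theta$. The favorites of a job on machine $m$ have load at least $\ell_m-1>\theta$, so $|T|\ge k$. By (C3) and (C1), every job on $T$ has size greater than $1/s$ and is hosted by a favorite. That host has load greater than $\theta-1$.

Start with $R=T$. As long as some machine in $R$ carries good jobs hosted outside $R$ of total size more than $3\theta/4$, remove that machine from $R$. Let $H=T\setminus R$ when the process ends. The jobs that caused the removals are hosted in $H$ or by the machines counted in $D(\theta)$. Therefore
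\[
\tfrac34\theta\,|H|\le|H|+D(\theta),\qquad\text{and so}\qquad|H|\le2D(\theta)/\theta.
\]
Put $c=C(\theta)+|H|$, and suppose that $c<k(1-8/\theta)$. Then $|H|<k$, so $R$ is nonempty. By (C4), every favorite of a bad job on $R$ has load greater than $\theta/\rho$. Such a favorite is in $R$ or is one of the $c$ machines just counted. In particular, every bad job on $R$ has at least $k-c$ favorites in $R$.

Reallocate the jobs on $R$ in three classes.
\begin{enumerate}
\item Jobs hosted in $R$ go to their hosts. They contribute at most $1$ to each machine.
\item The other good jobs stay. They contribute at most $3\theta/4$ to each machine.
\item The other bad jobs are hosted by the $c$ machines above, so their total size is at most $c$. Place them one at a time, each on its favorite in $R$ that has received the least load from this class so far. They contribute at most $\frac{c}{k-c}+1=\frac{k}{k-c}<\theta/8$ to each machine.
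\end{enumerate}
All these jobs remain in $R$, and every load in $R$ drops from more than $\theta$ to less than $1+7\theta/8<\theta$. This is an improving deviation. Hence $c\ge k(1-8/\theta)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integral}]
Define
\[
\alpha(\theta)=\frac{\theta^2}{2s+\theta^2},\qquad
\varphi(\theta)=\frac{s\,\alpha(\theta)}{\theta}=\frac{s\theta}{2s+\theta^2}.
\]
Then $\alpha$ is increasing, $\alpha(\rho\theta)\le\rho^2\alpha(\theta)$, and $2\varphi(\theta)/\theta=1-\alpha(\theta)$. Multiply the inequality of Lemma~\ref{lem:level} by $\varphi(\theta)$ and integrate over $(0,\Lambda)$.

A machine of load $\ell$ is counted in $C(\theta)$ for $\theta\in[\ell,\rho\ell)$, and in $D(\theta)$ for $\theta\in[\ell,\ell+1)$. Since $s\ln\rho\le s(\rho-1)=\rho$, its contribution to the left-hand side is at most
\[
\int_\ell^{\rho\ell}\frac{s\,\alpha(\theta)}{\theta}\,d\theta+\int_\ell^{\ell+1}\big(1-\alpha(\theta)\big)\,d\theta
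\ \le\ \rho^3\alpha(\ell)+1-\alpha(\ell)\ \le\ \rho^3.
\]
Summing over the machines and dividing by $k$, we obtain
\[
\rho^3\mu\ \ge\ \frac s2\ln\Big(1+\frac{\Lambda^2}{2s}\Big)-8\int_0^\Lambda\frac{s}{2s+\theta^2}\,d\theta.
\]
The last integral is at most $\Lambda/2$, and also at most $\frac{\pi}{2\sqrt2}\sqrt s<\frac98\sqrt s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LBk}]
Let $d=\lfloor\sqrt{\min\{\mu,s\}}\rfloor\ge1$ and $h=\lfloor\mu\rfloor-d^2\ge0$. We use the following disjoint groups of $k$ machines each: $A_1,\dots,A_d$, the groups $B_{r,t}$ for $1\le r<d$ and $1\le t\le r+1$, and $E_1,\dots,E_h$. Their number is $d(d+3)/2-1+h\le d^2+h=\lfloor\mu\rfloor$. The remaining machines are empty. Write $E_0=A_d$, and allocate jobs as follows.
\begin{itemize}
\item Each machine of $A_1$ carries one job of size $1$ with favorite set $A_1$.
\item Each machine of $B_{r,t}$ is solo with load $r$. Its job has favorite set $A_r$.
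\item Each machine of $A_{r+1}$ carries $r+1$ jobs of size $1$. The favorites of the $t$-th job are this machine and the machines of $B_{r,t}$.
\item Each machine of $E_i$, for $i\ge1$, is solo with load $\min\{\rho^id,s\}$. Its job has favorite set $E_{i-1}$.
\end{itemize}
Order the machines so that every $B_{r,t}$ comes after $A_r$ and before $A_{r+1}$, and so that $E_1,\dots,E_h$ follow $A_d$ in this order. The condition of Lemma~\ref{lem:rigid} holds for the jobs on $A_1$ and on the solo machines. A job on $A_{r+1}$ needs time $s\ge d\ge r+1$ on a non-favorite machine. Its other favorites are earlier machines of load $r$, on which it needs time $1$. So the allocation is a SE.

To bound the optimum, number the machines of every group from $1$ to $k$. Leave the jobs of $A_1$ in place, and send every other job to the machine with the same number in the earlier group that it favors. A machine of $B_{r,t}$ receives load $1$. A machine of $A_r$ with $r<d$ receives $r(r+1)/s\le1$. A machine of $E_i$ with $i\ge0$ receives at most $1$. Counting the jobs left on $A_1$, we get $opt\le2$.

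The SE has makespan $\min\{\rho^hd,s\}$. Here $d\ge\frac12\sqrt{\min\{\mu,s\}}$, and $h\ge\mu-1-s$ gives $\rho^h\ge e^{h/s}\ge e^{\mu/s-2}$. This proves the bound.

The jobs on $A_2,\dots,A_d$ have $k+1$ favorites, and all other jobs have $k$. If $k\ge2$, remove from the favorites of each job on $A_2,\dots,A_d$ one machine of its group $B_{r,t}$, other than the one it was sent to above. Both the equilibrium argument and the bound on $opt$ remain valid.
\end{proof}

\end{document}
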